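# A short proof of a corrected weak convergence theorem for an inertial Krasnosel'skiĭ-Mann method

Claude

*Autonomous unpublished manuscript*

**Abstract** Izuchukwu, Shehu and Reich (2023) stated a weak convergence theorem for an inertial Krasnosel'skiĭ-Mann method applied to countably many nonexpansive mappings with a common fixed point in a real Hilbert space. Their relaxation parameters $\alpha_n$ are bounded away from zero and are tied to the inertial factors by a condition of Attouch–Cabot type. As printed, the theorem is false, because $\alpha_n$ may approach $1$ too quickly. We give a short, self-contained proof under the original hypotheses together with $\sum_n(1-\alpha_n)=\infty$. We also show that every admissible choice of parameters violating this condition has a counterexample in the plane. The proof therefore covers all parameters for which the theorem is true. It rests on one decreasing energy, which the parameter condition makes a sum of squares.

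**Keywords** Inertial Krasnosel'skiĭ-Mann method · Common fixed point · Lyapunov function · Hilbert space · Weak convergence

## 1 Introduction

The iteration of Mann (1953) and Krasnosel'skiĭ (1955) is a basic tool for finding fixed points of nonexpansive mappings. Its inertial versions have been analysed by Maingé (2008), Bot et al. (2015), Attouch and Cabot (2020), Maulén et al. (2024) and Cortild and Peypouquet (2025), among others.

Izuchukwu et al. (2023, Theorem 4.9) treat a countable family of mappings, with inertial factors that need not be monotone. Their argument is long. It unrolls a second-order inequality three times with the help of a doubly indexed array, sums by parts, and then constructs a limit mapping whose fixed points are identified by a theorem of Bruck (1973).

**Question:** Can this theorem be obtained, in all cases where it holds, from a single monotone quantity, as in the method without inertia?

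We show that it can.

- We prove weak convergence under the hypotheses of Izuchukwu et al. (Assumption 4.1 below) and the condition $\sum_n(1-\alpha_n)=\infty$ on the relaxation parameters. Only elementary Hilbert space geometry is used.
- The added condition is absent from the printed statement, which is false without it (Example 4.9). It holds automatically when the inertial factors are not summable.
- Nothing is lost by adding it: under Assumption 4.1, it is necessary for the conclusion to hold for all mappings and starting points (Proposition 4.10).

Section 2 compares our argument with earlier ones and credits its ingredients. Section 3 collects some elementary facts, and Sect. 4 contains the proof and the counterexamples. Two consequences for monotone inclusions appear in Sect. 5, and Sect. 6 concludes.

## 2 Relation with existing results

Throughout, $H$ is a real Hilbert space. We call $S:H\to H$ nonexpansive if it is $1$-Lipschitz, and write $F(S)$ for its fixed point set. We are concerned with iterations of the form

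$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)w_n+\alpha_nT_nw_n, \tag{2.1}$$

where $\theta_n\in[0,1)$ and $\alpha_n\in(0,1)$. It is convenient to write

$$b_n:=\frac{(1-\alpha_n)(1-\theta_n)}{\alpha_n}.$$

For $\theta_n\equiv0$ and one nonexpansive mapping with a fixed point, the classical condition for weak convergence is $\sum_n\alpha_n(1-\alpha_n)=\infty$ (Groetsch 1972; Reich 1979). Attouch and Cabot (2020) introduced the weights $t_n$ of Sect. 3 and a condition of the form (4.1) for a relaxed inertial proximal method. Izuchukwu et al. (2023) combined that analysis with the treatment of countable families in Aoyama et al. (2007).

The gap in Izuchukwu et al. (2023) is in their Lemma 4.8(c). There the residuals $r_n=\|T_nw_n-w_n\|$ are claimed to vanish because $\sum_n\alpha_n(1-\alpha_n)r_n^2<\infty$. This inference is valid if $\limsup\alpha_n<1$ as well as $\liminf\alpha_n>0$, but only the latter is assumed.

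The simplest earlier analysis of (2.1) known to us is that of Maulén et al. (2024, Theorems 4 and 6). It requires that $\{\theta_n\}$ be nondecreasing, that $\inf\alpha_n>0$, and that

$$\limsup_{n\to\infty}\big[\theta_n(1+\theta_n+b_n)-b_{n-1}\big]<0. \tag{2.2}$$

It therefore does not cover the theorem considered here (Remark 4.2). Its energy is shown to be nonnegative by contradiction, and a second summation, over positive parts, is needed to show that the distances to fixed points converge.

Our argument simplifies these proofs in two ways.

- One identity, (4.8), shows both that the energy is nonnegative and that its limit is the limit of $\|x_n-z\|^2$. No unrolling, summation by parts, argument by contradiction or summation of positive parts is needed. The same computation recovers the weak convergence theorem of Maulén et al. (Remark 4.8).
- One inequality, (4.10), passes from $T_n$ to each member of the family. This removes the limit mapping, the proof of uniform convergence to it, and Bruck's theorem.

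The ingredients have precedents. The one-step estimate (4.6) is a variant of one that goes back to Alvarez and Attouch (2001); compare Izuchukwu et al. (2023, (4.6)) and Maulén et al. (2024, Lemma 2). Attouch and Peypouquet (2016) weight such an estimate so that it telescopes. The point $u_n$ in (4.8) is the usual auxiliary point of accelerated gradient methods (Nesterov 1983; Beck and Teboulle 2009), which also underlies the recent proofs that their iterates converge (Jang and Ryu 2025; Bot et al. 2025). Lemma 4.5 adapts the classical monotonicity of the Krasnosel'skiĭ-Mann residual, and bounds $T_{n+1}-T_n$ as Aoyama et al. (2007) do. Inequality (4.10) is the standard device for identifying the fixed points of a convex combination (Bauschke and Combettes 2011, Chap. 4).

Our contribution is to observe that (4.1) makes the weighted energy a sum of squares, to derive the short proof from this, and to determine exactly when the theorem holds.

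## 3 Preliminaries

We need two classical lemmas, whose proofs we include for completeness.

**Lemma 3.1** (Opial 1967). *Let $\emptyset\ne C\subset H$. If $\|x_n-z\|$ converges for each $z\in C$ and all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ has a weak limit in $C$.*

*Proof* The sequence is bounded. If $p,q$ are weak cluster points, then $\|x_n-p\|^2-\|x_n-q\|^2$ converges, and hence so does $\langle x_n,p-q\rangle$. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, and $p=q$. ∎

**Lemma 3.2** (Browder 1968). *If $S:H\to H$ is nonexpansive, $y_n\rightharpoonup p$ and $y_n-Sy_n\to0$, then $Sp=p$.*

*Proof* We have $\|y_n-Sp\|\le\|y_n-p\|+o(1)$, while $\|y_n-Sp\|^2-\|y_n-p\|^2\to\|p-Sp\|^2$. ∎

Following Attouch and Cabot (2020), set

$$t_n:=1+\sum_{l=n}^{\infty}\prod_{j=n}^{l}\theta_j .$$

When these numbers are finite, they satisfy

$$t_n\ge1,\qquad \theta_nt_{n+1}=t_n-1. \tag{3.1}$$

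Finally, for all $x,y\in H$ and all real $s$, expanding the squares gives

$$\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2. \tag{3.2}$$

## 4 Main results

The following are the hypotheses of Theorem 4.9 of Izuchukwu et al. (2023).

**Assumption 4.1**

(a) The weights $\beta_n^k\ge0$, $1\le k\le n$, satisfy

- (i) $\sum_{k=1}^n\beta_n^k=1$ for each $n$;
- (ii) $\lim_{n\to\infty}\beta_n^k>0$ for each $k$;
- (iii) $\sum_{n=1}^\infty\sum_{k=1}^n|\beta_{n+1}^k-\beta_n^k|<\infty$.

(b) The mappings $S_k:H\to H$, $k\ge1$, are nonexpansive, and $F:=\bigcap_kF(S_k)\neq\emptyset$.

(c) We have $\theta_n\in[0,1)$, $\alpha_n\in(0,1)$ and $t_n<\infty$ for each $n$, and $\liminf\alpha_n>0$. For some $\epsilon\in(0,1)$ and all large $n$,

$$\theta_nt_{n+1}\big(1+\theta_n+[b_n-b_{n-1}]_+\big)\le(1-\epsilon)b_{n-1}, \tag{4.1}$$

where $[s]_+:=\max\{s,0\}$.

**Remark 4.2** The weights $\beta_n^k=2^{-k}$ for $k<n$ and $\beta_n^n=2^{1-n}$ satisfy (a) (Aoyama et al. 2007). The parameters $\alpha_n=n/(n+1)$ and $\theta_n=1/(2n)$ satisfy (c), since the left side of (4.1) is asymptotic to $1/(2n)$ and $b_{n-1}\sim1/n$. They are covered by Theorem 4.6 below, although $\alpha_n\to1$, $\{\theta_n\}$ decreases and (2.2) fails.

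**Algorithm 4.3** (Izuchukwu et al. 2023). *Starting from any $x_0,x_1\in H$, run (2.1) for $n\geq 1$ with $T_n:=\sum_{k=1}^n\beta_n^kS_k$.*

Each $T_n$ is nonexpansive and fixes every point of $F$. We write

$$d_n:=x_n-x_{n-1},\qquad r_n:=\|T_nw_n-w_n\|,\qquad \rho_n:=\alpha_n(1-\alpha_n)r_n^2,$$

and put $a:=\inf\alpha_n>0$, $\lambda:=\sqrt{1-\epsilon}$ and $c_n:=\lambda b_n$. Since $[b_n-b_{n-1}]_+\ge\max\{0,c_n-c_{n-1}\}$, conditions (3.1) and (4.1) give, for all large $n$,

$$t_n-1\le c_{n-1},\qquad (t_n-1)(1+\theta_n+c_n-c_{n-1})\le\lambda c_{n-1}. \tag{4.2}$$

In particular,

$$\theta_n\le t_n-1\le c_{n-1}\le\frac{1-\alpha_{n-1}}{a}, \tag{4.3}$$

so $\{t_n\}$ and $\{c_n\}$ are bounded. In the proofs of the next two lemmas, $n$ is large enough for these inequalities to hold.

**Lemma 4.4** *Under Assumption 4.1, the iterates of Algorithm 4.3 satisfy*

$$\sum_n\big(\rho_n+c_{n-1}\|d_n\|^2\big)<\infty\quad\text{and}\quad w_n-x_n\to0,$$

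*and $\|x_n-z\|$ converges for every $z\in F$.*

*Proof* Fix $z\in F$ and set

$$h_n:=\|x_n-z\|^2,\qquad g_n:=h_n-h_{n-1}+c_{n-1}\|d_n\|^2,\qquad E_n:=h_{n-1}+t_ng_n.$$

Apply (3.2) with $s=\alpha_n$, using $\|T_nw_n-z\|\le\|w_n-z\|$, and then with $s=-\theta_n$. This gives

$$h_{n+1}+\rho_n\le\|w_n-z\|^2=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)\|d_n\|^2. \tag{4.4}$$

Since $\alpha_nr_n=\|d_{n+1}-\theta_nd_n\|$ and $2\langle d_{n+1},d_n\rangle\le\|d_{n+1}\|^2+\|d_n\|^2$, we also have

$$\lambda\rho_n=\lambda\frac{1-\alpha_n}{\alpha_n}\|d_{n+1}-\theta_nd_n\|^2\ge c_n\big(\|d_{n+1}\|^2-\theta_n\|d_n\|^2\big). \tag{4.5}$$

Together, (4.4) and (4.5) yield

$$g_{n+1}+(1-\lambda)\rho_n\le\theta_n\Big(g_n+(1+\theta_n+c_n-c_{n-1})\|d_n\|^2\Big). \tag{4.6}$$

Multiply by $t_{n+1}$ and use (3.1) and (4.2) to get

$$t_{n+1}g_{n+1}+(1-\lambda)\rho_n\le(t_n-1)g_n+\lambda c_{n-1}\|d_n\|^2.$$

Adding the identity $h_n=h_{n-1}+g_n-c_{n-1}\|d_n\|^2$, we obtain

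$$E_{n+1}+(1-\lambda)\big(\rho_n+c_{n-1}\|d_n\|^2\big)\le E_n. \tag{4.7}$$

Now let $u_n:=(1-t_n)x_{n-1}+t_nx_n$. By (3.2) with $s=t_n$,

$$E_n=\|u_n-z\|^2+t_n\big(c_{n-1}-(t_n-1)\big)\|d_n\|^2, \tag{4.8}$$

and both terms are nonnegative by (4.2). Hence (4.7) shows that $\{E_n\}$ converges and that the asserted series is finite.

It follows that $t_nc_{n-1}\|d_n\|^2\to0$. By (4.3), this quantity bounds the last term of (4.8), as well as $\|u_n-x_n\|^2=(t_n-1)^2\|d_n\|^2$ and $\|w_n-x_n\|^2=\theta_n^2\|d_n\|^2$. So $w_n-x_n\to0$ and $\|x_n-z\|^2\to\lim E_n$. ∎

If $\limsup\alpha_n<1$, Lemma 4.4 already gives $r_n\to0$. The next lemma is needed only for the remaining case, which the original argument does not reach.

**Lemma 4.5** *If Assumption 4.1 holds and $\sum_n(1-\alpha_n)=\infty$, then $r_n\to0$.*

*Proof* Fix $z\in F$. By Lemma 4.4, $M:=\sup_n\|w_n-z\|$ is finite. Thus $\|S_kw_n-z\|\le M$ and $r_n\le2M$. Since $T_nw-z=\sum_{k\le n}\beta_n^k(S_kw-z)$ and $\beta_{n+1}^{n+1}=\sum_{k\le n}(\beta_n^k-\beta_{n+1}^k)$, we have

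$$\delta_n:=\|T_{n+1}w_{n+1}-T_nw_{n+1}\|\le2M\sum_{k=1}^n|\beta_{n+1}^k-\beta_n^k|,$$

so $\sum_n\delta_n<\infty$. As $T_n$ is nonexpansive and $x_{n+1}$ lies on the segment from $w_n$ to $T_nw_n$,

$$r_{n+1}\le\delta_n+\|w_{n+1}-w_n\|+\|T_nw_n-w_{n+1}\|\le\delta_n+r_n+2\|w_{n+1}-x_{n+1}\|.$$

By (4.3), this gives $r_{n+1}\le r_n+\eta_n$, where $\eta_n:=\delta_n+2c_n\|d_{n+1}\|$. Now

$$r_n\eta_n\le2M\delta_n+c_nr_n^2+c_n\|d_{n+1}\|^2\quad\text{and}\quad c_nr_n^2\le\rho_n/a^2,$$

so Lemma 4.4 shows that $\sum_nr_n\eta_n<\infty$. It also gives $\sum_n\eta_n^2<\infty$, because $\{c_n\}$ is bounded. Thus $r_{n+1}^2-r_n^2$ is bounded above by a summable sequence, and $\{r_n^2\}$ converges. Its limit is zero, since $a\sum_n(1-\alpha_n)r_n^2\le\sum_n\rho_n<\infty$. ∎

**Theorem 4.6** *Suppose that Assumption 4.1 holds and that*

$$\sum_{n=1}^\infty(1-\alpha_n)=\infty. \tag{4.9}$$

*Then every sequence $\{x_n\}$ produced by Algorithm 4.3 converges weakly to a point of $\bigcap_kF(S_k)$.*

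*Proof* Fix $z\in F$. Expanding $\|S_kw_n-z\|^2\le\|w_n-z\|^2$ gives $\|w_n-S_kw_n\|^2\le2\langle w_n-S_kw_n,w_n-z\rangle$. Averaging over $k$ and using Lemmas 4.4 and 4.5, we get

$$\sum_{k=1}^n\beta_n^k\|w_n-S_kw_n\|^2\le2\langle w_n-T_nw_n,w_n-z\rangle\le2r_n\|w_n-z\|\to0. \tag{4.10}$$

By (a)(ii), $w_n-S_kw_n\to0$ for each $k$. Since $w_n-x_n\to0$, Lemma 3.2 places every weak cluster point of $\{x_n\}$ in $F$. Lemmas 4.4 and 3.1 complete the proof. ∎

Taking $S_k=S$ for all $k$ gives the case of one mapping.

**Corollary 4.7** *Let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$. Under Assumption 4.1(c) and (4.9), the iterates (2.1) with $T_n=S$ converge weakly to a point of $F(S)$.*

**Remark 4.8** (a) By (4.3), condition (4.9) follows from Assumption 4.1 whenever $\sum_n\theta_n=\infty$. In that case the theorem holds exactly as printed.

(b) Condition (a)(iii) is used only in Lemma 4.5, so it can be dropped when $\limsup\alpha_n<1$.

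(c) Lemma 4.4 uses only (3.1), the inequalities (4.2) for some $\lambda\in(0,1)$, the bound $a>0$, and $\|T_nw-z\|\le\|w-z\|$. It therefore also applies under the hypotheses of Maulén et al. (2024), where the $T_n$ are quasi-nonexpansive with a common fixed point.

Indeed, (2.2) gives $b_{n-1}\ge\sigma+\theta_n(1+\theta_n+b_n)$ for some $\sigma>0$ and all large $n$. Hence $\limsup\alpha_n<1$, $\theta_n\uparrow\theta<1$ and $t_n\to t:=1/(1-\theta)$. The same inequality then yields $\liminf b_n\ge t-1+t\sigma$ and

$$(t_n-1)(1+\theta_n+b_n-b_{n-1})-b_{n-1}\le t_{n+1}(b_{n-1}-\sigma)-t_nb_{n-1}\to-t\sigma.$$

So (4.2) holds with a uniform margin for $\lambda=1$. All the sequences involved are bounded, so it also holds for some $\lambda<1$. Lemma 4.4 now gives $r_n\to0$, and their Theorem 6 follows from Lemma 3.1 and their hypothesis that $\{I-T_n\}$ is asymptotically demiclosed at $0$.

We next show that (4.9) cannot be omitted.

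**Example 4.9** Let $H=\mathbb R$, $S_k=-I$, $\theta_n=0$ and $\alpha_n=1-\frac1{2(n+1)^2}$, with the weights of Remark 4.2. The left side of (4.1) vanishes, and Assumption 4.1 holds. Starting from $x_1=1$, we get

$$x_{n+1}=-\Big(1-\frac1{(n+1)^2}\Big)x_n,\qquad\text{so}\qquad x_n=(-1)^{n-1}\frac{n+1}{2n}.$$

This sequence diverges. Hence Theorem 4.9 of Izuchukwu et al. (2023) is false as printed.

Nor can (4.9) be weakened, for any admissible choice of inertial factors.

**Proposition 4.10** *Let Assumption 4.1(a) and (c) hold, and suppose that $\sum_n(1-\alpha_n)<\infty$. Then there are a rotation $S$ of $\mathbb R^2$ and starting points for which Algorithm 4.3, with $S_k=S$ for all $k$, does not converge to a fixed point of $S$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Let $S$ be multiplication by $\zeta$, where $|\zeta|=1$, and take $x_0=0$, $x_1=1$. Then $x_n=p_n(\zeta)$, where

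$$p_{n+1}(\zeta)=(1-\alpha_n+\alpha_n\zeta)\big((1+\theta_n)p_n(\zeta)-\theta_np_{n-1}(\zeta)\big).$$

For $n\ge1$, the polynomial $p_n$ has degree $n-1$ and leading coefficient

$$\prod_{j<n}\alpha_j(1+\theta_j)\ge\kappa:=\prod_{j=1}^\infty\alpha_j>0.$$

By Cauchy's coefficient formula, the mean of $|p_n|$ over the unit circle is at least $\kappa$.

On the other hand, (4.3) gives $\sum_n\theta_n<\infty$, and induction gives $|p_n|\le\prod_{j<n}(1+2\theta_j)$ on the circle. The $p_n$ are thus uniformly bounded there. By dominated convergence, there is a $\zeta\ne1$ on the circle with $p_n(\zeta)\not\to0$. For this $\zeta$, we have $F(S)=\{0\}$. ∎

## 5 Applications

We record corrected forms of the two applications in Izuchukwu et al. (2023, Sect. 5), with a fixed step size $\gamma>0$. For a maximal monotone operator $A$ on $H$, put $J_{\gamma A}:=(I+\gamma A)^{-1}$ and $R_{\gamma A}:=2J_{\gamma A}-I$. The mapping $R_{\gamma A}:H\to H$ is nonexpansive, and $F(R_{\gamma A})=A^{-1}(0)$. If $B$ is also maximal monotone, then $J_{\gamma B}$ maps $F(R_{\gamma A}R_{\gamma B})$ onto $(A+B)^{-1}(0)$ (Lions and Mercier 1979; Bauschke and Combettes 2011).

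**Corollary 5.1** *Let $A$ be maximal monotone with $A^{-1}(0)\ne\emptyset$. Suppose that $\{\theta_n\}$ and $\{\alpha_n/2\}$ satisfy Assumption 4.1(c) and that $\sum_n(2-\alpha_n)=\infty$. Then the iterates (2.1), with $T_n=J_{\gamma A}$ and $\alpha_n\in(0,2)$, converge weakly to a zero of $A$.*

*Proof* Since $(1-\alpha_n)I+\alpha_nJ_{\gamma A}=(1-\frac{\alpha_n}2)I+\frac{\alpha_n}2R_{\gamma A}$, Corollary 4.7 applies. ∎

**Corollary 5.2** *Let $A,B$ be maximal monotone with $(A+B)^{-1}(0)\ne\emptyset$, and let Assumption 4.1(c) and (4.9) hold. Then the iterates (2.1) with $T_n=R_{\gamma A}R_{\gamma B}$ have a weak limit $y$, and $J_{\gamma B}y$ is a zero of $A+B$.*

*Proof* Apply Corollary 4.7 to $S=R_{\gamma A}R_{\gamma B}$. ∎

## 6 Final remarks

For weights and parameters satisfying Assumption 4.1, Algorithm 4.3 converges weakly to a common fixed point for all admissible spaces, families and starting points if and only if $\sum_n(1-\alpha_n)=\infty$. Since $\inf\alpha_n>0$, this is the classical condition $\sum_n\alpha_n(1-\alpha_n)=\infty$.

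The proof also explains the role of (4.1), which enters only through the two inequalities (4.2). The first makes the energy a sum of squares, and the second makes it decrease. We have not considered relaxation parameters with $\liminf\alpha_n=0$, or whether (4.1) itself is optimal.
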